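\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.5in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Sufficiency of classical R\'enyi divergences:\\ An elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galke, van Luijk and Wilming showed that two pairs $p_i\ll q_i$ of probability densities can be mapped onto each other by stochastic maps whenever their R\'enyi divergences are finite and equal on an open interval of orders. Their proof continues a Laplace transform into the complex plane and then invokes the injectivity of the Fourier transform. We give a short proof of the full theorem that uses no complex analysis and no Fourier transform. The idea is to replace the log-likelihood ratio $L$ by the bounded variable $\sin(\eps L)/\eps$. The Taylor series of the sine shows that this preserves equality of moments, and the Weierstrass approximation theorem then applies. The interconverting channel is given by one formula. The same two lemmas cover pairs without absolute continuity.
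\end{abstract}

\tableofcontents

\section{Introduction}

A classical binary experiment, or \emph{dichotomy}, is a pair $(p,q)$ of probability densities on a measure space $(X,\mu)$, one for each of two hypotheses. Its outcome can be processed by a \emph{channel}, or \emph{stochastic map}: a positive linear map between $L^1$-spaces that preserves integrals. Two dichotomies are \emph{interconvertible}, written $(p_1,q_1)\leftrightarrow(p_2,q_2)$, if some channels $T$ and $R$ satisfy
\begin{equation}
    (Tp_1,Tq_1)=(p_2,q_2),\qquad (Rp_2,Rq_2)=(p_1,q_1).
\end{equation}

One would like to recognize interconvertibility from numerical invariants, such as the R\'enyi divergences
\begin{equation}\label{eq:renyi}
    D_\alpha(p,q)=\frac{\log Q_\alpha(p,q)}{\alpha-1},\qquad
    Q_\alpha(p,q)=\int_{\{pq>0\}}p^\alpha q^{1-\alpha}\,d\mu .
\end{equation}
We use this formula for $D_\alpha$ when $p\ll q$ and $\alpha\in\RR\setminus\{0,1\}$.\footnote{The orders $0$ and $1$ play no role, because every open interval contains a smaller one avoiding them. For $\alpha<0$, the domain of integration implements the pseudo-inverse convention of \cite{GLW}. As in the proof given there, a finite divergence is one with a real value.} The main theorem of Galke, van Luijk and Wilming \cite[Thm.~A]{GLW} says that these invariants are enough:

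\begin{introtheorem}[Sufficiency of R\'enyi divergences]\label{thm:main}
For $i=1,2$, let $p_i\ll q_i$ be probability densities on an arbitrary measure space $(X_i,\mu_i)$. Suppose that $D_\alpha(p_1,q_1)$ and $D_\alpha(p_2,q_2)$ are finite and equal for all $\alpha$ in a non-empty open interval of $\RR$. Then $(p_1,q_1)\leftrightarrow(p_2,q_2)$.
\end{introtheorem}

The purpose of this paper is to give a simpler proof. The function $Q_\alpha$ is the two-sided Laplace transform of the law of $L=\log(p/q)$ under $q$, and the task is to recover this law. If $L$ is bounded, this is easy: the transform determines the moments, and the moments determine the law by the Weierstrass approximation theorem. The difficulty is that $L$ may be unbounded in both directions while only a short interval of orders is given. In \cite{GLW} it is overcome by extending the transform holomorphically to a strip, applying the identity theorem, and citing the uniqueness theorem for Fourier transforms of measures.

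We show instead that the general case reduces to the bounded one through the substitution
\begin{equation}\label{eq:sine}
    L\ \longmapsto\ \frac{\sin(\eps L)}{\eps}.
\end{equation}
The new variable is bounded and tends to $L$ as $\eps\to0$. Unlike a sharp cutoff, it is also a power series in $L$. For small $\eps$, equality of moments therefore passes from $L$ to $\sin(\eps L)$, provided that one expands \emph{one factor of the sine at a time} and bounds the others by $1$. Beyond basic integration theory and power series, the proof uses only the Weierstrass theorem and the Radon--Nikodym theorem. Even the former can be replaced by iterating a cubic polynomial (Remark~\ref{rem:cubic}).

The same tools give the extension in \cite[App.~A]{GLW}. We state it in terms of $Q_\alpha$, so that mutually singular pairs are included:

\begin{introtheorem}\label{thm:general}
For $i=1,2$, let $p_i,q_i$ be any probability densities on a measure space $(X_i,\mu_i)$. If $Q_\alpha(p_1,q_1)=Q_\alpha(p_2,q_2)<\infty$ for all $\alpha$ in a non-empty open interval of $\RR$, then $(p_1,q_1)\leftrightarrow(p_2,q_2)$.
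\end{introtheorem}

The statements of both our lemmas are classical. The sufficiency of the likelihood ratio and the description of an experiment by its law go back to Halmos and Savage \cite{HS} and Blackwell \cite{Blackwell}. For the interval $(0,1)$, the theorems express the known fact that the Hellinger transform determines an experiment \cite{LeCam,Torgersen}. For uniqueness of two-sided Laplace transforms, see \cite{Widder,Curtiss,Chareka}.

Our contribution is the proof of this uniqueness by means of \eqref{eq:sine}, and it has three close ancestors. Lerch \cite{Lerch} treats the one-sided Laplace transform by applying the Weierstrass theorem to the bounded variable $e^{-t}$, $t\geq0$. Billingsley \cite[Thm.~30.1]{Billingsley} propagates equality of characteristic functions along the real line by repeated Taylor expansion, and our induction is a real counterpart of that step. Finally, approximation by periodic functions of growing period is a standard way to prove Fourier uniqueness \cite[Ch.~8]{Breiman}. The substitution \eqref{eq:sine} merges these ideas into one short argument. We have not found it in the literature, although something this elementary may have been noticed before.

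Later work building on \cite{GLW} studies interconversion of quantum states by positive maps \cite{LW} and sufficiency for faithful quantum states in finite dimension \cite{Roy}. We consider only classical systems and make no claim about the quantum conjecture of \cite{GLW}.

\paragraph{Structure of the paper:} Sec.~\ref{sec:structure} constructs the channel. Sec.~\ref{sec:proof} contains the sine argument and completes the proof of Theorem~\ref{thm:main}. Sec.~\ref{sec:comparison}, which is not needed for the proof, compares it with earlier ones. Theorem~\ref{thm:general} is proved in Appendix~\ref{sec:singular}.

\section{Structure of the interconverting channels}\label{sec:structure}

Let $p\ll q$ be probability densities on $(X,\mu)$. We choose finite, non-negative representatives such that $p=0$ wherever $q=0$. The \emph{likelihood ratio} $r$ is $p/q$ on $\{q>0\}$ and $0$ elsewhere, so that $p=rq$. Its \emph{law} is the Borel probability measure $\nu$ on $[0,\infty)$ that satisfies
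\begin{equation}\label{eq:law}
    \int h\,d\nu=\int_X (h\circ r)\,q\,d\mu
\end{equation}
for every Borel function $h$ that is non-negative or $\nu$-integrable. We write $r_i$ and $\nu_i$ for the objects belonging to $(p_i,q_i)$.

\begin{lemma}\label{lem:channel}
If $p_i\ll q_i$ for $i=1,2$ and $\nu_1=\nu_2$, then $(p_1,q_1)\leftrightarrow(p_2,q_2)$.
\end{lemma}

In words, the channel reads off the likelihood ratio of its input and samples from $q_2$ conditioned on having that ratio.

\begin{proof}
Put $\nu=\nu_1=\nu_2$. By \eqref{eq:law}, if $\nu(B)=0$, then the set $\{q_i>0,\ r_i\in B\}$ is $\mu_i$-null. Taking $i=1$, we see that for $f\in L^1(X_1,\mu_1)$ the finite signed measure
\[
    B\ \longmapsto\int_{\{q_1>0,\ r_1\in B\}}f\,d\mu_1
\]
has a Radon--Nikodym density $\hat f\in L^1(\nu)$. Taking $i=2$, we see that
\begin{equation}\label{eq:channel}
    Tf=\Big(\hat f\circ r_2+\int_{\{q_1=0\}}f\,d\mu_1\Big)\,q_2
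\end{equation}
is independent, up to a $\mu_2$-null set, of the version of $\hat f$. The map $T$ is linear and positive. By \eqref{eq:law}, $Tf$ is integrable and
\[
    \int Tf\,d\mu_2=\int\hat f\,d\nu+\int_{\{q_1=0\}}f\,d\mu_1=\int f\,d\mu_1 .
\]
For $f=q_1$ and $f=p_1=r_1q_1$, the integral in \eqref{eq:channel} vanishes, and \eqref{eq:law} gives $\hat f(x)=1$ and $\hat f(x)=x$, respectively. Hence $Tq_1=q_2$ and $Tp_1=r_2q_2=p_2$. Exchanging the indices gives $R$.
\end{proof}

\section{Dichotomies: Sufficiency by a real-variable argument}

\subsection{The sine substitution}\label{sec:proof}

It remains to show that the R\'enyi divergences determine $\nu$. This rests on the following statement, which we prove from scratch below.

\begin{lemma}\label{lem:sine}
Let $\tau_1,\tau_2$ be finite Borel measures on $\RR$, and let $c\in\RR$ and $\delta>0$. If $\int e^{\alpha t}\,d\tau_1(t)=\int e^{\alpha t}\,d\tau_2(t)<\infty$ whenever $|\alpha-c|\le\delta$, then $\tau_1=\tau_2$.
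\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a subinterval $[c-\delta,c+\delta]$, $\delta>0$, of the given interval that avoids $0$ and $1$. Let $\tau_i$ be the image of $\nu_i|_{(0,\infty)}$ under the logarithm. By \eqref{eq:renyi} and \eqref{eq:law},
\[
    e^{(\alpha-1)D_\alpha(p_i,q_i)}=\int_{(0,\infty)}x^\alpha\,d\nu_i(x)=\int_\RR e^{\alpha t}\,d\tau_i(t),\qquad |\alpha-c|\le\delta .
\]
Lemma~\ref{lem:sine} shows that $\nu_1$ and $\nu_2$ agree on $(0,\infty)$. Both have total mass one, so they also agree on $\{0\}$. Now apply Lemma~\ref{lem:channel}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sine}]
It suffices to show that the finite signed measure $\lambda=e^{ct}\tau_1-e^{ct}\tau_2$ is zero. The hypothesis and the bound $e^{\delta|t|}\le e^{\delta t}+e^{-\delta t}$ give
\begin{equation}\label{eq:lambda}
    \int e^{\delta|t|}\,d|\lambda|<\infty,\qquad \int e^{st}\,d\lambda=0\quad\text{for }|s|\le\delta .
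\end{equation}
Fix $0<\eps<\delta$ and set $I(n,k)=\int t^n\sin^k(\eps t)\,d\lambda(t)$ for integers $n,k\ge0$. Inserting the Taylor series of $e^{st}$, and that of a single factor $\sin(\eps t)$, we get
\begin{align}
    0&=\sum_{n\ge0}\frac{s^n}{n!}\,I(n,0)\qquad\text{for }|s|\le\delta,\label{eq:base}\\
    I(n,k+1)&=\sum_{j\ge0}\frac{(-1)^j\eps^{2j+1}}{(2j+1)!}\,I(n+2j+1,k).\label{eq:step}
\end{align}
Termwise integration is justified by dominated convergence: the partial sums of the integrands are bounded in absolute value by $e^{\delta|t|}$ in \eqref{eq:base}, and by $|t|^ne^{\eps|t|}\le n!\,(\delta-\eps)^{-n}e^{\delta|t|}$ in \eqref{eq:step}.

By \eqref{eq:base}, $I(n,0)=0$ for all $n$. By \eqref{eq:step} and induction on $k$, $I(n,k)=0$ for all $n$ and $k$. In particular,
\begin{equation}\label{eq:poly}
    \int P\big(\sin(\eps t)\big)\,d\lambda(t)=0\qquad\text{for every polynomial }P.
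\end{equation}
Let $g:\RR\to\RR$ be bounded and continuous. By the Weierstrass theorem, $y\mapsto g(y/\eps)$ is a uniform limit of polynomials on $[-1,1]$. Therefore
\[
    \int g\Big(\frac{\sin(\eps t)}{\eps}\Big)\,d\lambda(t)=0 .
\]
Letting $\eps\to0$, dominated convergence gives $\int g\,d\lambda=0$. As $g$ was arbitrary, $\lambda=0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Comparison with earlier proofs}\label{sec:comparison}

Our proof shares its outline with that of \cite{GLW}: determine the law of the likelihood ratio, then condition on the ratio. Remark~\ref{rem:necessary} below shows that the first step cannot be avoided. The main saving lies in how it is done.

The proof in \cite{GLW} imports three facts for this step: holomorphy of the Laplace transform in a strip, the identity theorem, and Fourier uniqueness. The last is a statement of the same kind as Lemma~\ref{lem:sine} and needs an approximation or inversion argument of its own. The textbook route \cite[Thm.~30.1]{Billingsley} avoids function theory. It needs instead a growth estimate for the moments and a Taylor expansion of the characteristic function about every point, and it still ends by citing Fourier uniqueness. One can also adapt Newman's proof of Fourier uniqueness \cite{Newman}, which requires holomorphic extension and Liouville's theorem. None of these ingredients is used above. Their place is taken by the two identities \eqref{eq:base} and \eqref{eq:step}, followed by polynomial approximation on $[-1,1]$.

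The saving in the second step is one of bookkeeping. In \cite{GLW}, each channel is a composition of four maps: two changes of reference measure, a push-forward and a pull-back. Formula \eqref{eq:channel} does this at once, and its second term also accounts for inputs with mass on $\{q_1=0\}$. No $\sigma$-finiteness of $\mu_i$ is used. The normal form of \cite[Thm.~B]{GLW} is not needed, but it is recovered by applying Lemma~\ref{lem:channel} to $(p,q)$ and the dichotomy $(x,1)$ on $([0,\infty),\nu)$, and passing to the coordinate $-\log x$.

\begin{remark}[No approximation theorem is needed]\label{rem:cubic}
The polynomial $C(y)=(3y-y^3)/2$ is odd, fixes $0$ and $1$, and satisfies $y<C(y)<1$ on $(0,1)$. Its iterates therefore map $[-1,1]$ into itself and converge there pointwise to $\sgn y$. Conditions \eqref{eq:lambda} are invariant under translation, so \eqref{eq:poly} also holds with $\sin(\eps(t-u))$ for any $u\in\RR$. Take the iterates of $C$ for $P$, pass to the limit, and then let $\eps\to0$. Dominated convergence gives $\int\sgn(t-u)\,d\lambda(t)=0$. Since $\lambda(\RR)=0$, this means $\lambda((-\infty,u])=0$ whenever $u$ is not an atom of $\lambda$, and hence for all $u$ by right-continuity. Thus $\lambda=0$.
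\end{remark}

\begin{remark}[Any proof of Theorem~\ref{thm:main} proves Lemma~\ref{lem:sine}]\label{rem:necessary}
First, the converse of Lemma~\ref{lem:channel} holds. Channels contract the $L^1$-norm, so interconvertible dichotomies have the same function $\gamma\mapsto\|p-\gamma q\|_1=\int|x-\gamma|\,d\nu(x)$. Its right derivative at $\gamma\ge0$ is $2\nu([0,\gamma])-1$.

Now let $\tau_1,\tau_2$ be as in Lemma~\ref{lem:sine}, with common transform $M(\alpha)$. If $M(c)=0$, both measures vanish. Otherwise, the densities $p_i=e^{(c+\delta)t}/M(c+\delta)$ and $q_i=e^{ct}/M(c)$ on $(\RR,\tau_i)$ have finite R\'enyi divergences for $0<\alpha<1$ that do not depend on $i$. Theorem~\ref{thm:main} and the converse above give $\nu_1=\nu_2$. Both likelihood ratios are the same positive multiple of $e^{\delta t}$, so $\tau_1=\tau_2$.
\end{remark}

\appendix

\section{Dichotomies without absolute continuity}\label{sec:singular}

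For general $p,q$ and positive $\alpha\ne1$, the divergence used in \cite[App.~A]{GLW} agrees with \eqref{eq:renyi} whenever it is finite. Theorem~\ref{thm:general} therefore contains the theorem of that appendix.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
On $A_i=\{p_iq_i>0\}$ put $L_i=\log(p_i/q_i)$, and let $\tau_i$ be the image of the measure $q_i\mu_i|_{A_i}$ under $L_i$. Then $Q_\alpha(p_i,q_i)=\int e^{\alpha t}\,d\tau_i(t)$, so $\tau_1=\tau_2=:\tau$ by Lemma~\ref{lem:sine}.

Let $m_i=(p_i+q_i)/2$, so that $p_i\ll m_i$. On $A_i$ we have $m_i=\frac12(1+e^{L_i})q_i$ and $p_i/m_i=2e^{L_i}/(1+e^{L_i})$. On $\{p_i=0<q_i\}$, which has $q_i$-mass $1-\tau(\RR)$, the ratio $p_i/m_i$ is $0$. On $\{q_i=0<p_i\}$, which has $p_i$-mass $1-\int e^t\,d\tau$, it is $2$. Hence, for every bounded Borel function $h$,
\begin{multline*}
    \int_{\{m_i>0\}} h\Big(\frac{p_i}{m_i}\Big)m_i\,d\mu_i
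    =\int h\Big(\frac{2e^t}{1+e^t}\Big)\frac{1+e^t}{2}\,d\tau(t)\\
    +\frac{h(0)}2\big(1-\tau(\RR)\big)+\frac{h(2)}2\Big(1-\int e^t\,d\tau(t)\Big).
\end{multline*}
The right-hand side does not depend on $i$, so Lemma~\ref{lem:channel} gives $(p_1,m_1)\leftrightarrow(p_2,m_2)$. Since $q_i=2m_i-p_i$, the same channels interconvert $(p_1,q_1)$ and $(p_2,q_2)$.
\end{proof}

\end{document}
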